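# The Price of Irrevocable Pseudo-Labels in Graph-Based Co-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-training gives each unlabeled instance a pseudo-label once and never revises it. Wang and Zhou described co-training as label propagation over two graphs, and argued that conditionally independent views let it succeed even when the components of the graphs are impure. We determine how far this conclusion extends when a component holds $m$ instances on average and has purity $1-\epsilon$. Over all label-symmetric selection and labeling rules that act within components, the largest number of unlabeled instances that one labeled example can support is $\exp(m^{\beta+o(1)})$. The exponent $\beta>1$ is the value of an extremal problem on finite trees. It equals $4/3$ at $\epsilon=1/4$ and is asymptotic to $(\ln 2)/(4\epsilon)$ as $\epsilon\to0$. Wang and Zhou's own algorithm reaches only $\exp(\Theta(\ln^2 m))$, and random selection at most $\exp(O(m))$. If pseudo-labels may be revised, there is no limit.

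**Keywords:** semi-supervised learning, co-training, label propagation, label complexity, lower bound

## 1. Introduction

Semi-supervised learning is most attractive when unlabeled instances outnumber labeled examples by a large factor, so it is natural to ask how large this factor can be. In co-training, introduced by Blum and Mitchell [1], two classifiers built on two views supply each other with pseudo-labels. It succeeds when the views are conditionally independent [1], or when they are expanding and confident predictions are always correct [2]. Darnstädt et al. [3] studied how many labels conditional independence saves by itself.

Wang and Zhou [4, 5] represented each view by a graph on the instances, and co-training by alternating label propagation on the two graphs. If every connected component lies in one class, co-training succeeds exactly when the union of the graphs connects every instance to a labeled example. One label can then support arbitrarily many instances. For components of purity $1-\epsilon$ they gave a sufficient condition [5, Theorem 10], which they derived from conditional independence [5, Section 3.5.1]. That derivation computes with probability masses, so it does not say how many instances a component must contain.

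All four algorithms in [5] treat a pseudo-label as final. In the related sparse stochastic block model, local algorithms that revise their messages need only a vanishing fraction of labels [6]. Irrevocable voting in a *random* order is known to be much weaker [7]. Co-training, however, chooses its order by confidence, and this choice is its main tool against noise. To our knowledge, the power of irrevocable labeling in an adaptive order has not been determined.

### 1.1. Our Focus and Main Results

We work with two conditionally independent views whose components have purity $1-\epsilon$ and mean size $m$. Put $\lambda=(1-2\epsilon)^2$. The *gain* of a class of algorithms is the largest ratio of unlabeled to labeled data at which one of them learns. We address three issues.

1. Can a better selection rule, soft pseudo-labels or more rounds make the gain unbounded? They cannot: it is at most $\exp(m^{\beta+o(1)})$ (Theorem 1).
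2. Is this limit attained? It is, by a rule that uses only $\pm1$ pseudo-labels (Theorem 2).
3. How close are the existing procedures? We bound the gain of random selection (Proposition 2), and find the gain of the algorithm in [5], including the constant in the exponent (Theorem 3).

| Algorithms | Logarithm of the gain as $m\to\infty$ |
|---|---|
| Combinative label propagation [5, Algorithm 2] | $(1+o(1))\ln^2m\,/\,(2\ln(1/\lambda))$ |
| Irrevocable, random selection | at most $\lambda m+\ln(2m)$ |
| Irrevocable, best selection | $m^{\beta+o(1)}$ |
| Revisable (essentially known [6]) | $\infty$ |

### 1.2. Organization

Section 2 gives the model and the exponent $\beta$. Section 3 proves the lower bound on labels, and Section 4 gives the matching algorithm. Section 5 analyzes combinative label propagation and discusses previous results. Section 6 concludes.

## 2. Co-Training with Impure Components

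### 2.1. Two Conditionally Independent Graphs

Fix $\epsilon\in(0,1/2)$, and let $\theta=1-2\epsilon$ and $\lambda=\theta^2$. Each view is divided into $N$ *cells*, with $N$ even. A random half of the cells $w$ of each view have hidden type $\sigma_w=+1$, and the rest have type $-1$.

To draw an example, choose its label $y\in\{\pm1\}$ uniformly. Then, independently in each view, place it in cell $w$ with probability $(1+\theta\sigma_wy)/N$. Thus the views are conditionally independent, and $P(y=\sigma_w\mid w)=1-\epsilon$. The graph of a view joins instances in the same cell with equal weights, so its components are the nonempty cells.

The unlabeled data $U$ and labeled data $L$ are independent samples of sizes $\lfloor mN\rfloor$ and $\lfloor\delta mN\rfloor$, where $0<\delta\le1$.

Label propagation within a view never leaves a component. The next definition keeps this feature and allows arbitrary computation inside a component.

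**Definition 1 (Irrevocable algorithm).** Initially a cell knows the labels of its labeled examples, a randomly ordered list of its unlabeled instances, a private fair sign and further private randomness. All cells follow the same rule for $T$ rounds.

- In each round a cell selects some of its instances that are still in $U$. It gives each a pseudo-label in $\{\pm1\}$ and an arbitrary annotation, such as a confidence.
- These instances leave $U$, and each message is delivered to the instance's cell in the other view. If both cells select an instance in the same round, both messages are delivered.
- A cell's actions may depend on the round, its initial data and all messages it received earlier. After round $T$ it outputs $h(w)\in\{\pm1\}$.

The rule is *label-symmetric*: negating a cell's labels, received pseudo-labels and private sign negates the pseudo-labels it issues, and leaves its selections and annotations unchanged.

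A cell may change its opinion in every round, and may label different instances differently. The rule and $T$ may depend on $m,\epsilon,\delta$, but not on $N$.

**Definition 2 (Advantage and gain).** The advantage of an algorithm is
$$\mathrm{adv}=\lim_{N\to\infty}E[\sigma_oh(o)],$$
where $o$ is a uniformly random cell. The gain of a class is the supremum of $1/\delta$ over those $\delta$ at which some algorithm in the class has $\mathrm{adv}\ge1/2$.

The limiting error rate in either view is $(1-\theta\cdot\mathrm{adv})/2$. Advantage $0$ is random guessing, and advantage $1$ gives the best possible error $\epsilon$.

Regard cells as vertices and unlabeled instances as edges. As $N\to\infty$, a neighborhood of $o$ of fixed radius converges in total variation to that of the following tree, by the usual exploration argument (see [9]).

- Each vertex has $\mathrm{Poisson}(m)$ children. Each child independently has its parent's type with probability $(1+\lambda)/2$.
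- Each vertex has $\mathrm{Poisson}(\delta m)$ labeled examples. Each label independently equals the vertex's type with probability $(1+\theta)/2$.

Since $T$ does not depend on $N$, the advantage can be computed on this tree. We do so from now on.

### 2.2. The Exponent

For a finite rooted tree $S$, let $\ell(S)$, $i(S)$ and $n_j(S)$ count its leaves, its internal vertices and its vertices at depth $j$. A leaf is a vertex without children. A *top subtree* is a subtree containing the root.

**Definition 3.** Let
$$\mathrm{val}(S)=\sum_{\text{leaves }z}\lambda^{\mathrm{depth}(z)},\qquad b(S)=1+\min_{S'}\frac{i(S')}{\ell(S')-1},$$
where $S'$ ranges over top subtrees with at least two leaves. Define
$$\beta=\sup\{b(S):\mathrm{val}(S)>1\}.$$

Think of $S$ as a pattern in which weak, agreeing pseudo-labels merge on their way to the root. We will see that the pattern multiplies a small bias by $\mathrm{val}(S)$, and that one use of it consumes a fraction of order $m^{-b(S)}$ of $U$. The minimum over subtrees plays the role of the densest subgraph in random graph thresholds [14].

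For $B>0$, call $S$ *$B$-sparse* if $i(S')\ge B(\ell(S')-1)$ for every top subtree $S'$. Let
$$\kappa(S)=\max_{S'}\big(B\ell(S')-i(S')\big),$$
with the maximum over all top subtrees. A single vertex has $\kappa=B$. If the children of the root carry subtrees $S_1,\dots,S_r$, then
$$\kappa(S)=\max\Big\{B,\ \sum_{k=1}^r\kappa(S_k)-1\Big\}.\tag{1}$$
A tree is $B$-sparse exactly when $\kappa(S)=B$. Hence sparsity is preserved by taking top subtrees and by grafting $B$-sparse trees onto leaves.

A star with more than $1/\lambda$ leaves shows that $\beta>1$. The following lemma says that trees sparser than the critical value grow strictly more slowly than $\lambda^{-j}$.

**Lemma 1.** *Let $B>\beta-1$. There are $\rho\in(\lambda,1)$ and $C_0$ such that, for all $j\ge0$:*

*(i) $n_j(S)\le\rho^{-j}$ for every $B$-sparse tree $S$;*

*(ii) $n_j(S)\le C_0\kappa(S)\rho^{-j}$ for every finite rooted tree $S$.*

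**Proof.** (i) Choose an integer $H\ge2$ with $B'=(1-1/H)B>\beta-1$. By the definition of $\beta$, every $B'$-sparse tree has value at most $1$. Put $\rho=\lambda^{1-\lambda^H/H}$.

Let $S$ be $B$-sparse, with $j\ge1$ and $n=n_j(S)\ge1$. Keep only the vertices at depth $j$ and their ancestors, and graft $H$ generations of copies of this tree. The result $S^*$ is $B$-sparse and has $n^H$ leaves, all at depth $jH$. Since $\mathrm{val}(S^*)\le1$, we have $n^{-H/j}\ge\lambda^H$.

For every vertex at a depth $kH$ with $0\le k<j$, mark one descendant at depth $kH+H-1$ that has the most leaves below it. Pick a uniformly random leaf. Let $X_d$ be its ancestor at depth $d$, and let $M$ be its number of marked ancestors. The largest atom of a distribution is at least $e^{-\mathrm{Ent}}$, where $\mathrm{Ent}$ denotes entropy. Jensen's inequality and the chain rule therefore give
$$EM\ge\sum_{k=0}^{j-1}e^{-\mathrm{Ent}(X_{(k+1)H}\mid X_{kH})}\ge j\,n^{-H/j}\ge j\lambda^H.$$

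Contract each marked vertex into its parent, obtaining a tree $\widetilde S$. We claim that $\widetilde S$ is $B'$-sparse. Take a top subtree of $\widetilde S$, and let $S'$ be the smallest top subtree of $S^*$ containing its vertices. The two have the same leaves and differ only by the marked vertices of $S'$.

Each of these marked vertices, together with its $H-1$ nearest ancestors, forms a path of internal vertices of $S'$. These paths are disjoint. So contraction removes at most a fraction $1/H$ of the internal vertices of $S'$, which proves the claim. By Jensen's inequality,
$$1\ge\mathrm{val}(\widetilde S)=n^HE\lambda^{jH-M}\ge n^H\lambda^{jH-j\lambda^H}=(n\rho^j)^H.$$

(ii) Put $\kappa_0=\rho/(1-\rho)$ and $C_0=\rho^{-\kappa_0-1}/B$. We use induction on $j$; the case $j=0$ is clear.

Suppose $\kappa(S)\le\kappa_0$. By (1), adding a path of $\lceil\kappa_0\rceil$ vertices above the root makes $S$ a $B$-sparse tree. Then (i) gives $n_j(S)\le\rho^{-j-\kappa_0-1}\le C_0\kappa(S)\rho^{-j}$.

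Suppose $\kappa(S)>\kappa_0$. The induction hypothesis and (1) give
$$n_j(S)=\sum_kn_{j-1}(S_k)\le C_0\rho^{1-j}(\kappa(S)+1)\le C_0\rho^{-j}\kappa(S).\qquad\square$$

**Proposition 1.** *We have*
$$\beta\le\min\Big\{\frac1{1-\lambda},\ 1+\frac{\ln2}{\ln(1/\lambda)}\Big\}.$$
*If $r\ge2$ and $k\ge1$ are integers with $r\lambda^k\ge1$, then $\beta\ge1+k/(r-1)$.*

**Proof.** For $B=\lambda/(1-\lambda)$, induction with (1) gives $\mathrm{val}(S)\le\kappa(S)/B$, because $\lambda(\kappa+1)\le\kappa$ whenever $\kappa\ge B$.

For $B=\ln2/\ln(1/\lambda)$, induction gives $\mathrm{val}(S)\le\lambda^{B-\kappa(S)}$. Indeed, the numbers $u_k=\lambda^{B-\kappa(S_k)}$ are at least $1$, so
$$\lambda\sum_{k=1}^ru_k\le\lambda2^{r-1}\prod_{k=1}^ru_k=\lambda^{B+1-\sum_k\kappa(S_k)}\le\lambda^{B-\kappa(S)}.$$
In both cases every $B$-sparse tree has value at most $1$, so $\beta\le1+B$.

For the last claim, take a path of $k$ internal vertices and attach $r$ leaves to its lowest vertex. This tree is $B$-sparse for $B=k/(r-1)$. If $B>\beta-1$, Lemma 1(i) would give $r\le\rho^{-k}<\lambda^{-k}$, a contradiction. $\square$

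**Remark:** The bounds meet on two infinite families. If $1/\lambda$ is an integer then $\beta=1/(1-\lambda)$, and if $\lambda=2^{-1/k}$ for an integer $k$ then $\beta=k+1$. For every $\lambda$, the exponent is within $1$ of $1+\ln2/\ln(1/\lambda)$. Hence $\beta\sim(\ln2)/(4\epsilon)$ as $\epsilon\to0$.

## 3. Why Irrevocable Co-Training Needs a Constant Fraction of Labels

**Theorem 1.** *For every $b>\beta$ there are $C$ and $m_0$, depending only on $b$ and $\epsilon$, with the following property. For all $m\ge m_0$, all $\delta$ and all $T$, every irrevocable algorithm satisfies*
$$\mathrm{adv}\le\exp\Big(Cm^b\ln m-\frac{\ln(1/\delta)}{C\ln m}\Big).$$

We divide the run into $O(m^b)$ periods according to how much of $U$ has been consumed. We then show that a period, however many rounds it contains, increases a suitable norm of the confidence by at most a polynomial factor.

### 3.1. The Confidence of a Pseudo-Label

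For a non-root vertex $w$, let $e_w$ be the instance it shares with its parent. The *isolated run* at $w$ is the run on the subtree of $w$ in which $w$ also holds $e_w$ but receives nothing on it. Let $\tau_w$ be the round in which $w$ labels $e_w$ in this run, with $\tau_w=\infty$ if it never does.

The subtree of $w$ follows its isolated run until the parent labels $e_w$. So the parent receives the message of the isolated run in round $\tau_w$, unless it has itself labeled $e_w$ in an earlier round.

Let $\xi_w$ indicate that $w$ contains a labeled example. Sums over $x$ below range over the children of $w$, and a variable without a subscript refers to a generic non-root vertex.

**Lemma 2.** *There are variables $Y_w\in[0,1]$, equal to zero when $\tau_w=\infty$, such that*
$$Y_w\le\xi_w+\lambda\sum_{x:\,\tau_x<\tau_w}Y_x,\qquad \mathrm{adv}\le E\xi+\lambda m\,EY.\tag{2}$$
*Mark each non-root vertex with $(\tau,Y,\xi)$. The marked subtrees of the children of a vertex are independent, have one common law, and are independent of the number of children.*

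**Proof.** We define collections $F_w^t$ and records $R_w$ by induction on $t$. The collection $F_w^t$ consists of the initial data of $w$ and one entry for each child $x$. This entry is $R_x$ if $\tau_x<t$, and a blank otherwise. If $\tau_w=t$, set $R_w=(t,F_w^t)$.

By induction, $F_w^t$ determines the actions of $w$ up to round $t$ of its isolated run. In particular it determines whether $\tau_w=t$, and $R_w$ determines the message on $e_w$. Likewise $F_o^{T+1}$ determines $h(o)$.

Following the usual posterior recursion on a tree (see [10]), put
$$c_w^t=\tanh\Big(\sum_y\operatorname{artanh}(\theta y)+\sum_{x:\,\tau_x<t}\operatorname{artanh}(\lambda c_x)\Big),$$
where $y$ ranges over the labels in $w$. Here $c_w=c_w^{\tau_w}$ if $\tau_w<\infty$, and $c_w=0$ otherwise. Let $Y_w=|c_w|$.

Negating all types, labels and private signs in a subtree preserves its law. By label symmetry it fixes every $\tau$ and negates every $c$. So the marked subtree at $x$ is independent of $\sigma_x$. The children's subtrees are independent given $\sigma_w$, and the last assertion of the lemma follows. It also follows that a blank entry has likelihood ratio $1$ for $\sigma_w$.

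Suppose inductively that $c_x=E[\sigma_x\mid R_x]$ when $\tau_x<t$. The entry $R_x$ then has likelihood ratio $(1+\lambda c_x)/(1-\lambda c_x)$ for $\sigma_w$. The entries and labels are independent given $\sigma_w$, so Bayes' rule gives $c_w^t=E[\sigma_w\mid F_w^t]$. Since $F_w^t$ determines whether $\tau_w=t$, we get $c_w=E[\sigma_w\mid R_w]$ on that event. This completes the induction.

Finally, $\mathrm{adv}\le E|c_o^{T+1}|$. Both inequalities in (2) follow because $|\tanh|\le1$ and $\tanh$ is subadditive on $[0,\infty)$. $\square$

### 3.2. Random Selection

The error bounds of [5, Section 2.1] assume random selection. In our setting this means that each cell draws, independently for each of its instances and from a fixed law, the round in which it will label the instance if it is still in $U$.

**Proposition 2.** *With random selection, $\mathrm{adv}\le\delta m\,e^{\lambda m}$.*

**Proof.** The times $\tau_w$ are i.i.d. and independent of the tree and the labeled examples. So $k$ given times are finite and strictly decreasing with probability at most $1/k!$. Iterating (2) and using $E\xi\le\delta m$ gives $\mathrm{adv}\le\delta m\sum_{k\ge0}(\lambda m)^k/k!$. $\square$

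**Remark:** The factor $1/k!$ disappears under adaptive selection, since a cell can act immediately after it receives a pseudo-label. Chains of influence can then be arbitrarily long.

### 3.3. Adaptive Selection

Write $\|\cdot\|_q$ for the $L^q$ norm. We use the Mecke formula [11, Theorem 4.1]: if $n\sim\mathrm{Poisson}(m)$ and $V_0,V_1,\dots$ are i.i.d. and independent of $n$, then for nonnegative $f$,
$$E\sum_{k=1}^nf\big(V_k,\{V_j\}_{1\le j\le n,\,j\ne k}\big)=m\,Ef\big(V_0,\{V_j\}_{1\le j\le n}\big).\tag{3}$$
It gives $En^q=mE(n+1)^{q-1}$, and hence $\|n\|_q\le m+q$ for integers $q\ge1$ by induction. For $q\le m$, Minkowski's inequality then yields
$$\Big\|\sum_{k=1}^nf(V_k)\Big\|_q\le2m\,\|f(V_0)\|_q.\tag{4}$$

**Lemma 3.** *Let $b>\beta$. There are constants $K$ and $D$ such that the following holds for all large $m$, with $q=\lceil K\ln m\rceil$. If an interval $I$ of rounds is a single round or satisfies $P(\tau\in I)\le m^{-b}$, then*
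$$\|Y\mathbf 1_{\tau\in I}\|_q\le2D(2m)^D\big(\|\xi\|_q+\|Y\mathbf 1_{\tau<\min I}\|_q\big).$$
*The constants and the threshold for $m$ depend only on $b$ and $\epsilon$.*

**Proof.** Put $B=b-1$, and take $\rho$ and $C_0$ from Lemma 1. Choose $K\ge1$ with $\lambda e^{1/K}<\rho$, and then an integer $D\ge1$ with
$$(1+4C_0KD)\,(\lambda e^{1/K}/\rho)^D\le1/2.\tag{5}$$
Write $Z=\|Y\mathbf 1_{\tau\in I}\|_q$ and $z=\|\xi\|_q+\|Y\mathbf 1_{\tau<\min I}\|_q$. Let
$$g_w=\xi_w+\sum_{x:\,\tau_x<\min I}Y_x.$$
By (4), $\|g\|_q\le2mz$. If $I$ is a single round, (2) gives $Z\le\|g\|_q$ and we are done. So assume $P(\tau\in I)\le m^{-1-B}$, and call $w$ *active* if $\tau_w\in I$.

*Step 1: active trees are rare.* Let $p(S)$ be the probability that a vertex is the root of a copy of $S$ consisting of active vertices. We claim that
$$p(S)\le m^{-1-\kappa(S)}.\tag{6}$$
The root must be active, so $p(S)\le m^{-1-B}$. The expected number of ordered $r$-tuples of distinct children is $m^r$. By Lemma 2 and induction, the probability that distinct children carry active copies of $S_1,\dots,S_r$ is therefore at most
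$$\prod_kmp(S_k)\le m^{-\sum_k\kappa(S_k)}.\tag{7}$$
These two bounds and (1) prove (6).

*Step 2: active descendants are few.* For $1\le j\le D$, let $W_j$ count the vertices $j$ levels below a given vertex that are joined to it by a path of active vertices. The given vertex itself need not be active.

If $W_j\ge n\ge1$, then $n$ of these paths form a tree with at most $jn$ edges. There are at most $4^{jn}$ shapes for this tree. By Lemma 1(ii), the subtrees at the children of its root satisfy $\sum_k\kappa(S_k)\ge n\rho^j/C_0$. Hence, by (7), for large $m$,
$$P(W_j\ge n)\le\big(4^jm^{-\rho^j/C_0}\big)^n\le\exp\Big(-\frac{n\rho^j\ln m}{2C_0}\Big).$$
So $W_j$ is stochastically dominated by an exponential variable with mean $2C_0\rho^{-j}/\ln m$. The $L^q$ norm of an exponential variable is at most $q$ times its mean, and $q\le2K\ln m$. Thus
$$\|W_j\|_q\le4C_0K\rho^{-j}.\tag{8}$$

*Step 3: long chains contract.* Fix a non-root vertex $v$, and measure depth from $v$. Let $A$ be the set of vertices counted by $W_D$ at $v$. For active $w$, (2) gives $Y_w\le g_w+\lambda\sum_{x\text{ active}}Y_x$. Iterating $D$ times,
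$$Y_v\mathbf 1_{\tau_v\in I}\le\sum_{\mathrm{depth}(w)<D}g_w+\lambda^D\sum_{w\in A}Y_w.\tag{9}$$
By (4), the first sum has norm at most $D(2m)^Dz$. For the second, Hölder's inequality gives
$$\Big(\sum_{w\in A}Y_w\Big)^q\le\sum_{w\in A}|A|^{q-1}Y_w^q.$$

Fix $w$ at depth $D$. Let $W_j'$ count the vertices at depth $D$ whose path from $v$ leaves the path to $w$ at depth $D-j$ and is active at all greater depths. Then $|A|\le1+\sum_{j=1}^DW_j'$ and $\mathbf 1_{w\in A}\le\mathbf 1_{\tau_w\in I}$.

These upper bounds involve only the marked subtree at $w$ and the marked subtrees hanging off the path. They do not involve the marks of the proper ancestors of $w$. We may therefore apply (3) once at each of the $D$ levels. This makes the subtree at $w$ independent of the $W_j'$, and gives each $W_j'$ the law of $W_j$. Consequently
$$E\Big(\sum_{w\in A}Y_w\Big)^q\le m^DZ^q\Big(1+\sum_{j=1}^D\|W_j\|_q\Big)^q.$$
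Since $m^{1/q}\le e^{1/K}$, inequalities (5) and (8) show that the last term of (9) has norm at most $Z/2$. Thus $Z\le D(2m)^Dz+Z/2$. As $Z\le1$, the lemma follows. $\square$

**Proof of Theorem 1.** Partition $\{1,\dots,T\}$ into intervals $I_1,\dots,I_J$ as follows. Start each interval with the first unused round, and extend it as long as the probability that $\tau$ lies in it stays at most $m^{-b}$. Lemma 3 applies to every interval. Two consecutive intervals have total probability above $m^{-b}$, so $J\le2m^b+1$.

Let $z_k=\|\xi\|_q+\|Y\mathbf 1_{\tau\in I_1\cup\dots\cup I_k}\|_q$. Then $z_0\le(\delta m)^{1/q}$, and Lemma 3 gives $z_k\le m^{D+1}z_{k-1}$ for large $m$. By (2),
$$\mathrm{adv}\le mz_J\le m^{1+(D+1)(2m^b+1)}(\delta m)^{1/q}.$$
Since $q\le2K\ln m$, this is the stated bound. $\square$

**Remark:** For fixed $m\ge m_0$, the error tends to $1/2$ as $\delta\to0$, uniformly over all irrevocable algorithms and all numbers of rounds.

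## 4. Attaining the Limit by Selecting Confident Instances

**Theorem 2.** *Let $\mathrm{val}(S)>1$ and $b=b(S)$. There are irrevocable algorithms without annotations whose advantage tends to $1$ as $m\to\infty$, uniformly over $\delta\ge\exp(-m^b)$.*

The algorithm iterates a fixed amplifier, as in Valiant's construction [12]. It keeps only agreeing votes, as in Maurer's advantage distillation [13]. The difficulty here is to make each iteration consume as little of $U$ as possible.

A cell *fires* by giving one sign to all its instances that are still in $U$. Each cell fires at most once. The pseudo-labels issued in one round form a *batch*. A batch has *intensity* $x$ and *bias* $a$ if the isolated runs of the children of $w$ offer it $\mathrm{Poisson}(x)$ votes, each equal to $\sigma_w$ with probability $(1+a)/2$.

A batch of intensity $x$ is issued by a fraction $x/m$ of the cells. Given $\sigma_w$, votes from different batches are independent, by Poisson thinning. A cell receives all these votes until it fires. The labeled examples act as a batch of intensity $\delta m$ and bias $\theta$.

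A *step* takes $r$ batches that no other step uses. A cell that has not fired is eligible if it holds exactly one vote from each of them and these votes agree. Each eligible cell fires with the common sign, with a probability that we choose.

**Lemma 4.** *Suppose the inputs of a step have intensities $x_k\le1$ and biases $a_k\ge0$, and that earlier steps have used at most half of the cells. Then the step can produce any intensity up to $m\prod_k(x_k/6)$. Its output has bias*
$$\lambda\tanh\Big(\sum_k\operatorname{artanh}a_k\Big).\tag{10}$$

**Proof.** Given $\sigma_w$, whether $w$ fired earlier depends on other batches and other coins, so it is independent of the inputs. By symmetry, its probability does not depend on $\sigma_w$.

There is exactly one vote from each input with probability $\prod_kx_ke^{-x_k}$. Given this, all votes are correct with probability $2^{-r}\prod_k(1+a_k)$, and all are wrong with probability $2^{-r}\prod_k(1-a_k)$. These two probabilities sum to at least $2^{1-r}$. So a cell is eligible with probability at least $\prod_k(x_k/(2e))\ge\prod_k(x_k/6)$.

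The common sign has correlation $\tanh(\sum_k\operatorname{artanh}a_k)$ with $\sigma_w$. Passing to the receiving cell multiplies this by $\lambda$. $\square$

The output of a step can be *split* into $\ell$ batches of equal intensity and the same bias, by letting each selected cell fire in a random one of $\ell$ consecutive rounds.

> **Algorithm 1: Co-training by repeated agreement**
>
> **Input:** a tree $S$ and an integer $s$. Put $B=b(S)-1$, $\ell=\ell(S)$ and $\mu=\ell6^\ell/m$.
>
> 1. Thin the labeled examples to a batch of intensity $\exp(-m^b)$.
> 2. Apply one-input steps until the intensity is $\ell\mu^B$. Each multiplies the intensity by $m/6$, the last possibly by less.
> 3. Repeat $s$ times:
>    - Split the current batch among the leaves of $S$.
>    - At each internal vertex $z$, from the bottom up, apply a step to the batches of its children. Use output intensity $\mu^{\kappa(S_z)}$, where $S_z$ is the subtree at $z$. At the root use $\ell\mu^B$ instead.
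>    - Take the batch of the root as the current batch.
> 4. Apply one-input steps as in stage 2 until the intensity is $1$, and then one more with output intensity $\sqrt m$.
>
> **Output:** in each cell, the majority of its votes from the last batch, with ties broken by the private sign.

**Proof of Theorem 2.** Let $m$ be large, so that $\mu<1$ and $\ell\mu^B\le1$. We first assume that at most half of the cells are ever used, and check this below.

*Intensities.* The tree $S$ is $B$-sparse, so $\kappa(S)=B$. By (1) and Lemma 4, the step at $z$ can produce intensity
$$m6^{-\ell}\mu^{\kappa(S_z)+1}=\ell\mu^{\kappa(S_z)}.$$
So stage 3 is feasible. Stages 2 and 4 are feasible by Lemma 4 with $r=1$.

*Biases.* Stage 2 takes $s_0=O(m^b/\ln m)$ steps and leaves bias $\theta\lambda^{s_0}$. By (10), one repetition in stage 3 applies a fixed smooth increasing function $\varphi$ to the bias, with $\varphi(0)=0$ and $\varphi'(0)=\mathrm{val}(S)>1$. Hence there are constants $u>1$ and $a_*>0$ with $\varphi(a)\ge\min\{ua,a_*\}$ on $[0,1)$.

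Some $s=O(m^b/\ln m)$ therefore raises the bias to at least $a_*$. Stage 4 has $O(1)$ steps, so the final bias $a$ is bounded below by a positive constant.

*Cells used.* Stage 2 uses a fraction $O(m^{-b})$ of the cells, since its intensities grow geometrically. Each repetition in stage 3 uses $O(\mu^B/m)=O(m^{-b})$, and stage 4 uses $O(m^{-1/2})$. The prescribed total is $O(1/\ln m)$. By induction over the steps, this justifies the assumption.

With probability $1-o(1)$ the root never fires, and it then receives all its votes from the last batch. The sum of the offered votes, multiplied by $\sigma_o$, has mean $a\sqrt m$ and variance $\sqrt m$. By Chebyshev's inequality it is positive with probability $1-o(1)$. $\square$

Letting $b$ approach $\beta$ from above in Theorem 1 and from below in Theorem 2 gives the main result.

**Corollary 1.** *For every $\epsilon\in(0,1/2)$, the gain of irrevocable co-training is $\exp(m^{\beta+o(1)})$ as $m\to\infty$.*

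**Remark:** Wang and Zhou point out that nothing guarantees confident selection to be better than random selection [5, Section 2.1]. In this model it is provably better, by Proposition 2 and $\beta>1$.

## 5. Analysis of Combinative Label Propagation

### 5.1. The Gain of the Original Algorithm

On a clique with equal weights, label propagation returns the average of the given labels. So [5, Algorithm 2] takes the following form. A cell fires as soon as it holds a label or pseudo-label. It uses the majority sign and keeps that sign as its output. We break ties, which [5] neglects, by the private sign. A cell that never fires outputs its private sign, and we let $T\to\infty$.

Let $M_n(a)$ be the bias of the majority of $n$ independent votes of bias $a$, with fair tie-breaking. We use the standard facts that $M_n$ is increasing and concave on $[0,1]$, and that $a\le M_n(a)\le a\sqrt n$ for $n\ge1$.

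**Theorem 3.** *The logarithm of the gain of combinative label propagation is*
$$(1+o(1))\frac{\ln^2m}{2\ln(1/\lambda)}.$$

**Proof.** Let batch $k$ have intensity $x_k$ and bias $a_k$, with $x_0=\delta m$ and $a_0=\theta$. Put $s_k=x_0+\dots+x_{k-1}$. A cell fires in round $k+1$ when its first votes come from batch $k$. Therefore
$$x_{k+1}=me^{-s_k}(1-e^{-x_k}),\qquad mx_ke^{-s_{k+1}}\le x_{k+1}\le mx_k.\tag{11}$$
Its sign has correlation $\gamma_{k+1}=E[M_n(a_k)\mid n\ge1]$ with its type, where $n\sim\mathrm{Poisson}(x_k)$, and $a_{k+1}=\lambda\gamma_{k+1}$. Since $E[n\mid n\ge1]\le1+x_k$,
$$a_k\ge\theta\lambda^k,\qquad\gamma_{k+1}\le\lambda^k\prod_{j\le k}\sqrt{1+x_j}.\tag{12}$$
The advantage is $\sum_{k\ge1}\gamma_kx_k/m$. Fix $\eta\in(0,1/2)$.

*Failure.* Let $R$ be the first index with $x_R\ge1/2$. For $m\ge6$, induction with (11) gives $s_{k+1}\le2x_k\le1$ and $x_{k+1}\ge2x_k$ for $k<R$. Hence $R$ is finite, $s_R\le1$ and $x_{R+1}\ge m/7$. Also $x_R\le\delta m^{R+1}$, so $R\ge\ln(1/\delta)/\ln m-2$.

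Rounds before $R$ contribute at most $1/m$ to the advantage. Rounds after $R+2$ contribute at most $e^{-x_{R+1}}\le e^{-m/7}$. By (12) and $x_j\le m$, rounds $R$ and $R+1$ contribute $O(\lambda^R\sqrt m)$. So does round $R+2$, because it has probability at most $e^{-x_R}$ and $e^{-x}\sqrt{1+x}\le1$. Thus
$$\mathrm{adv}=O(\lambda^R\sqrt m+1/m).$$
This tends to $0$ uniformly over $\ln(1/\delta)\ge(1+\eta)\ln^2m/(2\ln(1/\lambda))$.

*Success.* Now take $R=\lfloor(1-2\eta)\ln m/(2\ln(1/\lambda))\rfloor$ and $\delta=m^{-R-\eta}$. By (11), $\sum_{k\le R}s_k=O(m^{-\eta})$, and so $x_R=(1-o(1))m^{1-\eta}$. A fraction $1-o(1)$ of the cells therefore fire in round $R+1$.

By (12), $a_R\ge\theta m^{\eta-1/2}$, so $x_Ra_R^2\to\infty$. Chebyshev's inequality gives $\gamma_{R+1}\to1$, and hence $\mathrm{adv}\to1$. Since $\eta$ is arbitrary, the theorem follows. $\square$

**Remark:** The proof shows that, for every $\delta>0$, propagation reaches all but a fraction $e^{-m/7}$ of the cells. Lack of connectivity therefore does not explain the failure.

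### 5.2. Relationship to Previous Results

*Conditional independence.* Our cells have purity $1-\epsilon$ under the distribution, which is the sense used in [5, Section 3.5.1]. Their purity in the sample fluctuates around this value. We do not contradict [5, Theorem 10], whose hypotheses concern the actual run. What our results limit is the passage from conditional independence to success.

To reach a ratio $G=|U|/|L|$, the algorithm of [5] needs components of size $\exp(\Theta(\sqrt{\ln G}))$. The best irrevocable algorithm needs size $(\ln G)^{1/\beta+o(1)}$.

*Revisable pseudo-labels.* Kanade, Mossel and Schramm [6] observed that a vanishing fraction of labels suffices for local algorithms in block models with enough signal. The same holds here, by a short argument.

Let each cell first send the majority of its labeled examples, which has some correlation $c>0$ with its type. In each later round, let it relabel each instance with the majority of the latest votes on its *other* instances. One round replaces $c$ by $\Gamma(c)=EM_n(\lambda c)$, where $n\sim\mathrm{Poisson}(m)$ and $M_0=0$.

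Chebyshev's inequality gives $\Gamma(1/4)\to1$ as $m\to\infty$. For large $m$, concavity then gives $\Gamma(c)\ge\min\{2c,\Gamma(1/4)\}$. So the advantage reaches $\Gamma(1/4)$ for every $\delta>0$. This algorithm is label-symmetric and acts within cells, so irrevocability alone accounts for the gap with Theorem 1.

*Restricted message passing.* The closest lower bound we know is that of Wu et al. [7]. They show that local streaming algorithms, including irrevocable voting, fail without side information when vertices arrive in random order. They also note that a little side information has little effect. The random order keeps regions of influence small, as it does in Proposition 2. Theorem 1 allows the order to depend on the labels, and Theorem 2 shows that this changes the answer. Jain et al. [8] study a different restriction, namely messages of bounded size. Our annotations are unrestricted.

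## 6. Discussion and Conclusion

With pure components, connectivity decides whether co-training succeeds. With impure components, each transfer between the views weakens a pseudo-label, and restoring it consumes unlabeled instances. An irrevocable algorithm can spend each instance only once, which limits its gain to $\exp(m^{\beta+o(1)})$. This is far above the gain of combinative label propagation, yet it is finite, while the gain with revision is not.

Theorem 1 concerns label-symmetric rules that act within components. The number of rounds is arbitrary, but is fixed before $N\to\infty$. The theorem does not cover learners that share parameters across components, or runs long enough to exploit cycles in the union graph. It also remains open whether $\beta$ has a closed form between the values given by Proposition 1.
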